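\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Act}{\mathit{Act}}

\title{A Short Proof of Probabilistic Constraint Satisfaction in Reinforcement Learning with Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Lin, Koochakzadeh, Yaz{\i}c{\i}o\u{g}lu, and Aksaray for reinforcement learning under a bounded temporal logic constraint. Their algorithms prune actions using interval bounds on the transition probabilities, and every learning episode then satisfies the constraint with a prescribed probability. Our proof caps the worst-case value of the current state at the pruning threshold while the agent explores, and removes the cap when exploration stops. No step decreases the mean of this quantity. This observation replaces both the policy-evaluation lemma and the classification of action sequences in the original argument. It gives the one-shot and multi-shot theorems in full, and one hypothesis of the latter turns out to be unnecessary.
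\end{abstract}

\section{Introduction}

Reinforcement learning (RL) improves a policy by trying actions whose consequences are not yet known. If the agent must also complete a task, a guarantee about the final policy says nothing about the episodes spent finding it. One therefore wants a bound on the probability of failure that holds from the first episode on.

Shielding obtains guarantees of this kind by restricting the learner's actions \cite{alshiekh}. For probabilistic requirements, natural rules that inspect only the current state can fail \cite{heck}. The shield of \cite{hamel25} augments the state with a budget for the remaining probability of failure, and \cite{hamel26} extends this construction to uncertain transition probabilities.

For tasks written in bounded temporal logic (TL), a method based on action pruning and a backup policy was introduced in \cite{aksaray}, where the deadlines may be relaxed. Lin et al.\ \cite{lin} treat exact deadlines and general interval bounds. Their proof, the only one we know of for their theorems, first bounds the success probability of the backup policy by backward induction. Following \cite{aksaray}, it then divides the action sequences of an episode into three classes. In the main class, the first bound is applied at the random time when the backup policy takes over. The later work \cite{lin25} reuses that bound for a different algorithm.

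This paper proves Theorems 1 and 2 of \cite{lin} for the same algorithms. The argument is simpler in two respects: 1) The backup policy is never evaluated, so no preliminary lemma is needed. 2) Episodes are never classified or restarted at a switching time. We check one inequality for each branch of the algorithm's \emph{if} statement and take expectations.

Bounding a probability by a process with monotone mean is a classical method \cite{kushner}. The closest instance is the budget of \cite{hamel25,hamel26}: one minus our process $Z_t$ is a budget in their sense. Our contribution is the explicit choice \eqref{eq:Z} of this process for the algorithms of \cite{lin}. No result from the cited works is used in the proofs.

\section{Preliminaries: Bounded Temporal Logic}

Let $AP$ be a finite set of atomic propositions. A bounded TL formula $\phi$, such as a formula of Time Window Temporal Logic \cite{twtl}, is decided within a time bound $T$. As in \cite{lin}, it is represented by an automaton.

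\begin{definition}[Total Automaton]
The total automaton of $\phi$ has a finite state set $Q$, an initial state $q_{init}$, a transition function $\delta:Q\times 2^{AP}\to Q$, a set of accepting states, and a trash state. Entering an accepting state means that $\phi$ is satisfied, and entering the trash state means that it is violated. These states have self-loops under every input.
\end{definition}

\section{Problem Statement}

The agent moves in a Markov decision process (MDP) with finite sets $S$ and $A$ of states and actions, and with labels $l:S\to2^{AP}$. Its transition probabilities $\Delta_M$ are unknown but obey known bounds
\begin{equation}\label{eq:bounds}
\Delta_{min}(s,a,s')\le\Delta_M(s,a,s')\le\Delta_{max}(s,a,s').
\end{equation}
Learning proceeds in episodes of $T$ steps. The rewards affect only the learner's choice among the permitted actions. We allow that choice to be arbitrary, so they play no further role.

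\begin{problem}
Given \eqref{eq:bounds} and $Pr_{des}\in(0,1]$, show that the one-shot and multi-shot algorithms of \cite{lin}, under the initial-state conditions imposed there, satisfy $\phi$ with probability at least $Pr_{des}$ in each episode.
\end{problem}

The algorithms and the conditions are stated in full below.

\section{Proposed Proof}

The algorithms act on the following model from \cite{lin}.

\begin{definition}[Time-Total Product MDP]
The states at time $t\in\{0,\dots,T\}$ form the layer $L_t=S\times Q\times\{t\}$. Under action $a$, the transition from $(s,q,t)$ to $(s',\delta(q,l(s')),t+1)$ inherits the probability and the two bounds of $(s,a,s')$. For all other transitions these three numbers are zero. Episodes start in
\[
P_{init}=\{(s,\delta(q_{init},l(s)),0):s\in S\}.
\]
The sets $F$ and $\Psi$ consist of the states whose automaton component is accepting and trash, respectively.
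\end{definition}

Both $F$ and $\Psi$ are absorbing, and $L_T\subseteq F\cup\Psi$ as in \cite{lin}. An episode $p_0,a_0,p_1,\dots,p_T$ thus satisfies $\phi$ exactly when $p_T\in F$.

Fix an episode. All probabilities below are conditional on the earlier episodes and on $p_0$. Let $H_t$ be the entire history up to and including the choice of $a_t$. Let $D(p,a)$ be the set of probability distributions $\mu$ on the layer after $p$ such that $\Delta_{min}(p,a,\cdot)\le\mu\le\Delta_{max}(p,a,\cdot)$. Then \eqref{eq:bounds} gives
\begin{equation}\label{eq:law}
\Pr(p_{t+1}=\cdot\mid H_t)\in D(p_t,a_t).
\end{equation}

\subsection{Worst-Case Values and Pruned Actions}

The construction takes a time window $[u,v]\subseteq[0,T]$, a target $B\subseteq L_v$, and a threshold $\alpha\in(0,1]$. On $L_v$, let $f$ be the indicator of $B$. On the layers $L_{v-1},\dots,L_u$ in turn, define
\begin{align}
\kappa(p,a)&=\min_{\mu\in D(p,a)}\sum_{p'}\mu(p')f(p'),\label{eq:kappa}\\
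\pi_C(p)&\in\argmax_{a\in A}\kappa(p,a),\qquad f(p)=\kappa(p,\pi_C(p)).\label{eq:f}
\end{align}
This is the usual recursion of robust dynamic programming \cite{iyengar,nilim}, and $0\le f\le1$. The set $\Act(p)$ of unpruned actions consists of those $a\in A$ for which
\begin{equation}\label{eq:act}
f(p')\ge\alpha\quad\text{whenever }\Delta_{max}(p,a,p')>0.
\end{equation}

\subsection{Constraint Satisfaction Under One-shot Pruning}

Within the window, actions are selected by Alg.~1. The flag $c_t$ records whether $\pi_C$ took over before time $t$.

\begin{center}
\begin{tabular}{l}
\textbf{Alg. 1: Action Selection on $[u,v]$ (from \cite{lin})}\\
\hline
$c_u\leftarrow0$\\
\textbf{for} $t=u,\dots,v-1$\\
\quad\textbf{if} $c_t=0$ and $\Act(p_t)\ne\emptyset$ \hfill(\emph{free step})\\
\qquad choose any $a_t\in\Act(p_t)$;\quad $c_{t+1}\leftarrow0$\\
\quad\textbf{else} \hfill(\emph{forced step})\\
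\qquad $a_t\leftarrow\pi_C(p_t)$;\quad $c_{t+1}\leftarrow1$\\
\quad take $a_t$ and observe $p_{t+1}$\\
\hline
\end{tabular}
\end{center}

The \emph{one-shot algorithm} \cite[Algs.~1a, 1b]{lin} is the case
\[
[u,v]=[0,T],\qquad B=F\cap L_T,\qquad\alpha=Pr_{des},
\]
with the free choices made by Q-learning. The pseudocode in \cite{lin} skips $F$ and $\Psi$ in the recursion, where the values are $1$ and $0$, and lets the agent act freely in these sets. Actions taken there cannot change the outcome of the episode, so we may assume that Alg.~1 is followed to the end.

\begin{theorem}\label{thm:one}
For any window, target, and threshold, and any distribution of $p_u$, Alg.~1 satisfies
\begin{equation}\label{eq:main}
\Pr(p_v\in B)\ge\E\min\{f(p_u),\alpha\}.
\end{equation}
In particular, if $f\ge Pr_{des}$ on $P_{init}$, then every episode of the one-shot algorithm reaches $F$ with probability at least $Pr_{des}$.
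\end{theorem}

\begin{proof}
For $u\le t\le v$, put
\begin{equation}\label{eq:Z}
Z_t=\begin{cases}
\min\{f(p_t),\alpha\}&\text{if }c_t=0,\\
f(p_t)&\text{if }c_t=1.
\end{cases}
\end{equation}
At a free step, \eqref{eq:law} and \eqref{eq:act} give, almost surely,
\[
Z_t\le\alpha=Z_{t+1}.
\]
At a forced step, \eqref{eq:law}--\eqref{eq:f} give
\[
Z_t\le f(p_t)\le\E[f(p_{t+1})\mid H_t]=\E[Z_{t+1}\mid H_t].
\]
The type of the step is determined by $H_t$, so $\E Z_t\le\E Z_{t+1}$. Hence
\[
\E Z_u\le\E Z_v\le\E f(p_v)=\Pr(p_v\in B),
\]
which is \eqref{eq:main} because $c_u=0$.
\end{proof}

The last assertion of the theorem is \cite[Theorem~1]{lin}. The middle inequality for a forced step says only that the true transition law is feasible in \eqref{eq:kappa}. It also appears in \cite[Eq.~(14)]{lin}.

\subsection{Constraint Satisfaction Under Multi-shot Pruning}

The \emph{multi-shot algorithm} \cite[Algs.~2a, 2b]{lin} is given times $0=t_0<t_1<\dots<t_N=T$ and thresholds $Pr_1,\dots,Pr_N\in(0,1]$ with product $Pr_{des}$. For $i=N,\dots,1$, it applies \eqref{eq:kappa}--\eqref{eq:act} to the window $[t_{i-1},t_i]$ with threshold $Pr_i$ and target $A_i$, obtaining a value function $f^i$. The targets are $A_N=F\cap L_T$ and
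\begin{equation}\label{eq:targets}
A_i=\{p\in L_{t_i}:f^{i+1}(p)\ge Pr_{i+1}\},\qquad i<N.
\end{equation}
During an episode, the flag is cleared at each time $t_i$, whether or not $A_i$ was reached. The agent therefore runs Alg.~1 on the $N$ windows in succession. As before, each $f^i$ equals $1$ on $F$ and $0$ on $\Psi$, and the actions taken in these sets are immaterial.

\begin{theorem}\label{thm:multi}
Every episode of the multi-shot algorithm satisfies
\begin{equation}\label{eq:multi}
\Pr(p_T\in F)\ge\min\{f^1(p_0),Pr_1\}\prod_{i=2}^N Pr_i.
\end{equation}
In particular, if $f^1\ge Pr_1$ on $P_{init}$, then every episode reaches $F$ with probability at least $Pr_{des}$.
\end{theorem}

\begin{proof}
Let $m_i=\Pr(p_{t_i}\in A_i)$. By \eqref{eq:main}, we have $m_1\ge\min\{f^1(p_0),Pr_1\}$. For $i<N$, \eqref{eq:main} and \eqref{eq:targets} give
\[
m_{i+1}\ge\E\min\{f^{i+1}(p_{t_i}),Pr_{i+1}\}\ge Pr_{i+1}\,m_i,
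\]
since the minimum is nonnegative and equals $Pr_{i+1}$ on $A_i$. Finally, $m_N=\Pr(p_T\in F)$.
\end{proof}

This proves \cite[Theorem~2]{lin} without its additional hypothesis that $A_1,\dots,A_{N-1}$ are nonempty. Both proofs use the transition probabilities only through \eqref{eq:law}. They therefore remain valid if these probabilities vary within their intervals as a function of time or of the history.

\section{Illustrative Example}

A small example explains the form of \eqref{eq:Z} and shows that both bounds can be attained. Let $T=3$, $A=\{a,b\}$, and $0<\alpha<1$, and suppose that the transition probabilities are known exactly. Consider states $x\in L_0$, $y\in L_1$, and $z\in L_2$ outside $F\cup\Psi$ with the following transitions:
\begin{itemize}
\item from $x$, either action leads to $y$ with probability $\alpha$ and to $\Psi$ otherwise;
\item from $y$, action $a$ leads to $F$ and action $b$ leads to $z$;
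\item from $z$, either action leads to $F$ with probability $\alpha$ and to $\Psi$ otherwise.
\end{itemize}
With target $F\cap L_3$ and threshold $\alpha$, we get $f(y)=1$ and $f(x)=f(z)=\alpha$. Moreover, $\Act(y)=\{a,b\}$ and $\Act(x)=\Act(z)=\emptyset$.

First run Alg.~1 on $[1,3]$ from $y$ with a learner that chooses $b$. The means evolve as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$t=1$&$t=2$&$t=3$\\
\hline
$\E f(p_t)$&$1$&$\alpha$&$\alpha$\\
$\E\min\{f(p_t),\alpha\}$&$\alpha$&$\alpha$&$\alpha^2$\\
$\E Z_t$&$\alpha$&$\alpha$&$\alpha$\\
\hline
\end{tabular}
\end{center}
The uncapped mean drops at the free step, and the permanently capped mean drops at the forced step. The process $Z_t$ avoids both losses, and \eqref{eq:main} holds with equality.

Next start from $x$. The one-shot algorithm raises its flag at once, so it takes $a$ at $y$ and succeeds with probability $\alpha$. If it could resume exploring at $y$, choosing $b$ would lower this probability to $\alpha^2$. Hence Theorem~\ref{thm:one} fails without the flag. The multi-shot algorithm with $t_1=1$, $t_2=3$, and $Pr_1=Pr_2=\alpha$ does permit this choice, and \eqref{eq:multi} then holds with equality.

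\section{Conclusion}

We derived the guarantees of \cite{lin} from two one-step inequalities for the worst-case value, capped at the threshold until the backup policy takes over. The resulting bound \eqref{eq:main} requires nothing of the starting state. It therefore applies unchanged to consecutive windows, which gives the multi-shot theorem.

\end{document}
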